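# Optimal Iteration Complexity of Randomized Block-Coordinate Methods for Composite Minimization at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many block operations are needed to minimize the sum of a smooth convex function and a block-separable convex function to accuracy $\epsilon$ with probability at least $1-\rho$. For $n$ blocks and initial distance $R$ to a solution, the answer is
$$n\cdot\min\left\{\frac{R}{\sqrt\epsilon}+\left(\frac{R^2}{\epsilon}\log\frac1\rho\right)^{1/3},\ \frac{\sqrt n\,R}{\sqrt\epsilon}\right\}.$$
This improves the bound $O(\frac n\epsilon\log\frac1\rho)$ of Richtárik and Takáč, and also the bound $O(\frac n{\sqrt\epsilon}\log\frac1\rho)$ given by repeated runs of accelerated coordinate descent. The upper bound is attained by one run of a method which does not know $R$, $\epsilon$ or $\rho$ and never evaluates the smooth function. It involves neither a level set nor the initial residual. The lower bound holds for all randomized methods when the blocks have large dimension.

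## 1 Introduction

This paper asks how much work a block coordinate descent (CD) method must do when its answer has to be correct with a prescribed probability. We look for a method with three properties.

1. **Accuracy.** The work should grow as slowly as possible as the tolerance $\epsilon$ decreases.
2. **Confidence.** The same should hold as the failure probability $\rho$ decreases, all the way to zero.
3. **Information.** The method should use only partial derivatives and operations on single blocks, and no parameter should depend on the solution.

### 1.1 Randomized Block Coordinate Descent Methods

**Simple methods.** Building on Nesterov [15], Richtárik and Takáč [17] proved that uniform proximal CD reaches accuracy $\epsilon$ with probability $1-\rho$ in $O(\frac n\epsilon\log\frac1\rho)$ iterations. Their constant involves the radius of the initial level set. Lu and Xiao [12] and Tappenden, Takáč and Richtárik [19] sharpened it, and replaced the level set by the initial distance when several runs are allowed.

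**Accelerated methods.** Acceleration gives $O(n/\sqrt\epsilon)$ iterations in expectation, for smooth problems [8, 15] and for composite ones [5, 10]. The high-probability results known to us follow from this by Markov's inequality or by repetition. They multiply the work by $\rho^{-1/2}$ or by $\log\frac1\rho$.

**Proximal envelopes.** A simple method can also be accelerated by placing it inside an inexact proximal point scheme [9, 13]. Ivanova et al. [7] do this for CD, with a verifiable stopping test and an adaptive regularization parameter. Their method is the closest to ours in design, but its bound is multiplied by a logarithmic factor that includes $\log\frac1\rho$. Carmon et al. [3] remove the logarithmic overhead of such envelopes for finite sums, in expectation.

### 1.2 Problem Description and Our Contribution

**The problem.** We consider the setting of [17]:
$$\min_{x\in\mathbf R^N}F(x)=f(x)+\Psi(x).\tag{1}$$
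Here $f$ is convex with block Lipschitz gradient, $\Psi$ is convex and block separable, and the set $X^*$ of minimizers is nonempty. We want a point $x$ with $\mathbf P(F(x)-F^*\le\epsilon)\ge1-\rho$.

**Contribution.** Let $R$ bound the distance from $x_0$ to $X^*$ in the norm $\|\cdot\|_L$ of [17], recalled below. Put $\xi_0=F(x_0)-F^*$ and
$$\ell=\log\tfrac1\rho,\qquad \mathcal K(S,\rho)=\min\{S+S^{2/3}\ell^{1/3},\ \sqrt n\,S\}.$$
Table 1 lists our results.

| Result | Objective | Block operations |
|---|---|---|
| Theorem 6, upper bound | convex composite | $O(n\,\mathcal K(R/\sqrt\epsilon,\rho))$ |
| Theorem 7, upper bound | strongly convex composite | $O(n\,\mathcal K(\mu^{-1/2}\lceil\log_2\frac{\xi_0}{\epsilon}\rceil,\rho))$ |
| Theorem 9, all methods | convex composite | $\Omega(n\,\mathcal K(R/\sqrt\epsilon,\rho))$ |
| Theorem 10, zero-respecting methods | convex quadratic | $\Omega(n\,\mathcal K(R/\sqrt\epsilon,\rho))$ |

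*Table 1. The bounds proved below.*

The main differences from earlier work are these.

1. **Price of confidence.** A failure probability as small as $e^{-R/\sqrt\epsilon}$ costs only a constant factor. Beyond that point the work grows like $\ell^{1/3}$, until it meets the deterministic bound.
2. **No initial residual.** Only the distance $R$ enters. This improves the bounds of [5, 10] even for constant $\rho$.
3. **Optimality.** The dependence on $n$, $R$, $\epsilon$ and $\rho$ is tight, with no logarithmic gap.

The main step is Theorem 4. It shows that a proximal subproblem with parameter $m$ can be solved and certified in $O(n)$ block operations, with failure probability $O(e^{-m/c})$ for an absolute constant $c$.

**Contents.** Section 2 gives the assumptions, the method and a technical result. Section 3 analyzes the subproblem solver, and Section 4 derives the upper bounds. Section 5 proves the lower bounds, and Section 6 compares our results with known ones.

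## 2 Assumptions and the Algorithm

**Block structure.** Write $x=\sum_{i=1}^nU_ix^{(i)}$, where $U_i$ embeds the $i$-th block in $\mathbf R^N$, and let $\nabla_if=U_i^T\nabla f$. In [17], block $i$ has norm $\langle B_id,d\rangle^{1/2}$ and Lipschitz constant $L_i$, and $\|x\|_L^2=\sum_iL_i\langle B_ix^{(i)},x^{(i)}\rangle$. After the substitution $x^{(i)}\mapsto(L_iB_i)^{1/2}x^{(i)}$ we may assume that $L_i=1$ and that all norms, including $\|\cdot\|_L$, are standard Euclidean.

**Smoothness of $f$.** The assumption now reads $\|\nabla_if(x+U_id)-\nabla_if(x)\|\le\|d\|$. It implies
$$f(x+U_id)\le f(x)+\langle\nabla_if(x),d\rangle+\tfrac12\|d\|^2.\tag{2}$$
Any function $\varphi$ that differs from $f$ by an affine function also satisfies (2). If moreover $\varphi\ge0$, then minimizing over $d$ gives
$$\|\nabla_i\varphi(x)\|^2\le2\varphi(x).\tag{3}$$
By convexity and (2),
$$f(x+w)\le\tfrac1n\textstyle\sum_if(x+nU_iw^{(i)})\le f(x)+\langle\nabla f(x),w\rangle+\tfrac n2\|w\|^2.$$
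Hence $\nabla f$ is $n$-Lipschitz [14, Theorem 2.1.5].

**Separability of $\Psi$.** We have $\Psi(x)=\sum_i\Psi_i(x^{(i)})$ with each $\Psi_i$ proper, closed and convex, and $x_0\in\operatorname{dom}\Psi$.

A *block operation* is one evaluation of $\nabla_if$, of $\Psi_i$, or of $\operatorname{prox}_{\gamma\Psi_i}$, for any $i$, any point and any $\gamma>0$. An iteration of the method of [17] uses two block operations.

**The subproblem.** Given a center $y$ and a parameter $m\ge1$, let
$$h(x)=\Psi(x)+\tfrac m2\|x-y\|^2=\textstyle\sum_ih_i(x^{(i)}).$$
Define
$$T(x)=\arg\min_w\{\langle\nabla f(x),w\rangle+h(w)\},\qquad G(x)=\langle\nabla f(x),x-T(x)\rangle+h(x)-h(T(x)).$$
One block $T^{(i)}(x)$ costs two block operations. The number $G(x)$ is a duality gap for minimizing $f+h$. We say that $x$ *passes the test* if
$$G(x)\le\tfrac m2\|x-y\|^2.\tag{4}$$

**The algorithm.** The subproblem solver uses the function
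$$\sigma(t)=\begin{cases}\frac16e^{t/2},&t\le0,\\[2pt] 1-\frac12e^{-t/2}-\frac13e^{-t},&t\ge0,\end{cases}$$
which increases continuously from $0$ to $1$.

> **Algorithm 1: TRIAL$(y,m)$**
>
> If $m\ge n$, return $T(y)$. Otherwise run the three stages below and return $x$.
>
> **Stage A (two visits to each block).** For each $i$, draw $\tau_i$ with density $\frac18e^{-|\tau|/4}$ on $\mathbf R$, and exponential variables $Y_{i1},Y_{i2}$ of mean 1, all independently. Block $i$ gets two visits, with times and weights
> $$t_{i1}=\tau_i+Y_{i1},\quad\omega_{i1}=e^{-|\tau_i|/4},\qquad t_{i2}=Y_{i2},\quad\omega_{i2}=1-\omega_{i1}.$$
> Set $s=0$ and process the $2n$ visits in order of time. At a visit to block $i$ with time $t$ and weight $\omega$, compute
> $$d=\arg\min_{d'}\Big\{\big\langle\nabla_if\big(y+\tfrac{s}{\sigma(t)}\big),d'\big\rangle+h_i(y^{(i)}+d')+\tfrac{\omega}{2\sigma(t)}\|d'\|^2\Big\}$$
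> and set $s\leftarrow s+\omega U_id$. At the end set $x=y+s$.
>
> **Stage B (one sweep).** For $i=1,\dots,n$, set $x^{(i)}\leftarrow T^{(i)}(x)$.
>
> **Stage C (uniform CD with decreasing steps).** For $k=n,n-1,\dots,2$, choose $i$ uniformly and set $x^{(i)}\leftarrow x^{(i)}+\frac kn(T^{(i)}(x)-x^{(i)})$.

The two weights of a block sum to one, so Stage A ends in $\operatorname{dom}\Psi$.

> **Algorithm 2: CCDC$(x_0)$ (Certified Coordinate Descent for Composite Functions)**
>
> Set $z_0=x_0$, $A_0=0$, $m_0=1$. For $k=0,1,2,\dots$:
>
> 1. Let $a>0$ solve $m_ka^2=A_k+a$, and put $y=(A_kx_k+az_k)/(A_k+a)$.
> 2. Compute $x=\mathrm{TRIAL}(y,m_k)$.
> 3. If $x$ passes (4) (a *success*), set
> $$x_{k+1}=x,\quad A_{k+1}=A_k+a,\quad z_{k+1}=z_k+\tfrac{A_{k+1}}a(T(x)-y),\quad m_{k+1}=\max\{1,m_k/2\}.$$
> 4. Otherwise (a *failure*), set $(x_{k+1},A_{k+1},z_{k+1})=(x_k,A_k,z_k)$ and $m_{k+1}=2m_k$.

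One iteration of CCDC, including the test, takes at most $12n$ block operations. The outer loop is a form of the Monteiro–Svaiter scheme [13], with the doubling and halving rule of Nesterov [16].

**A technical result.** The next theorem converts a bound on the failure probability of one trial into a bound on the number of trials.

**Theorem 1.** *Consider trials $k=0,1,\dots$ with parameters $m_k$ updated as in Algorithm 2. Suppose that, given the past, trial $k$ fails with probability at most $3e^{-m_k/c}$, and never fails when $m_k\ge n$. Let $\Sigma_K$ be the sum of $m_k^{-1/2}$ over the successful trials $k<K$. There is a constant $C$, depending only on $c$, such that for all $S\ge1$ and $\rho\in(0,1)$,*
$$K\ge C\,\mathcal K(S,\rho)\quad\Longrightarrow\quad\mathbf P(\Sigma_K>2S)\ge1-\rho.$$
*If $K\ge C\sqrt nS$, the probability is one.*

*Proof.* Let $K\ge1$, and let $s$ be the number of successes among the first $K$ trials. A failure raises $\log_2m_k$ by one, and a success lowers it by at most one. Hence
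$$K\le2s+\log_2m_K.\tag{5}$$
Suppose that $\Sigma_K\le2S$. Since $m_k<2n$ for all $k$, we have $s\le2S\sqrt{2n}$. Then (5) gives $K\le8\sqrt nS$, which proves the last claim.

Let $Z$ be the sum of $m_k$ over the failed trials $k<K$. The difference $m_{k+1}-m_k$ equals $m_k$ after a failure and is at most $-(m_k-1)/2$ after a success. Summing over $k$ gives
$$m_K\le1+Z\le K+2Z,\qquad\sum_{\text{successes}}m_k\le K+2Z.$$
By Hölder's inequality, $s\le\Sigma_K^{2/3}(K+2Z)^{1/3}$. Using (5) and $\log_2u\le2u^{1/3}$, we see that $\Sigma_K\le2S$ implies
$$K\le6S^{2/3}(K+2Z)^{1/3}.\tag{6}$$

Each trial multiplies $e^{Z/c}$ by a factor of conditional mean at most $1+3=4$. So $\mathbf Ee^{Z/c}\le4^K$, and $Z\le c(2K+\ell)$ with probability at least $1-\rho$. On this event (6) gives
$$K^3\le216S^2\big((1+4c)K+2c\ell\big).$$
This is impossible when $K\ge C(S+S^{2/3}\ell^{1/3})$ and $C$ is large enough. ∎

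## 3 Coordinate Descent for the Proximal Subproblem

Fix $y$ and $m\ge1$. Let $u$ minimize $f+h$, and let $r=\|u-y\|$. Define
$$\phi(x)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle,$$
$$\psi_i(d)=h_i(d)-h_i(u^{(i)})+\langle\nabla_if(u),d-u^{(i)}\rangle,$$
and $\psi(x)=\sum_i\psi_i(x^{(i)})$. Convexity and the optimality of $u$ give
$$\phi\ge0,\qquad\psi_i(d)\ge\tfrac m2\|d-u^{(i)}\|^2.\tag{7}$$
The residual of the subproblem is $\Delta(x)=\phi(x)+\psi(x)$. Replacing $(f,h)$ by $(\phi,\psi)$ changes neither $T$, nor $G$, nor Algorithm 1.

We use two classical facts.

* **(P1)** [1, Chapter VI]. Let $N_j$ be finitely many counting processes with intensities $I_j$ and no common jumps, and let $H_j$ be bounded and predictable. Then
$$\mathbf E\exp\Big(\sum_j\int H_j\,dN_j-\sum_j\int(e^{H_j}-1)I_j\,dt\Big)\le1.$$
* **(P2)** [6]. Let $M$ be a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. Then $\mathbf P(M\ge a)\le\exp\big(-\frac{a^2}{2(v+ab)}\big)$ for $a>0$.

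### 3.1 From Distance to Residual

The residual at $y$ can be of order $nr^2$, or infinite. Stage A reduces it to order $r^2$ with $2n$ visits, and the result has an exponential tail.

**Lemma 2.** *For every $q\ge1$, the point $x$ produced by Stage A satisfies*
$$\mathbf P\big(\Delta(x)>22050\,q\,r^2\big)\le2e^{-q}.$$

*Proof.* Translate so that $y=0$.

*Step 1: the schedule.* Put $\tau_{i1}=\tau_i$, $\tau_{i2}=0$, and
$$I_{ij}(t)=\mathbf 1\{\tau_{ij}<t\le t_{ij}\},\qquad\lambda_i(t)=\textstyle\sum_j\omega_{ij}I_{ij}(t),\qquad Y_i=Y_{i1}+Y_{i2}.$$
We use the filtration generated by all the $\tau_i$ and by the visits made up to time $t$. In it, the counting process $\mathbf 1\{t_{ij}\le t\}$ has intensity $I_{ij}(t)$.

Since $\mathbf E\omega_{i2}=\frac12$, for $t\ne0$ we have
$$\mathbf E\lambda_i(t)=\int_{-\infty}^t\tfrac18e^{-|\tau|/2}e^{\tau-t}\,d\tau+\tfrac12e^{-t}\mathbf 1\{t>0\}=\sigma'(t)\ge\tfrac1{12}e^{-|t|/2}.\tag{8}$$
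Using $|\tau|\ge|t|-(t-\tau)$ for $\tau\le t$, we also have
$$\mathbf E\lambda_i(t)^2\le2\int_{-\infty}^t\tfrac18e^{-3|\tau|/4}e^{\tau-t}\,d\tau+2e^{-|t|}\le3e^{-3|t|/4}.$$
Therefore
$$\int_{\mathbf R}\frac{\mathbf E\lambda_i(t)^2}{\sigma'(t)}\,dt\le288.\tag{9}$$
Finally, $\omega_{i1}^2=6\sigma(-|\tau_i|)$ and $\omega_{i2}^2\le1=6\sigma(0)$. Hence
$$\omega_{ij}^2\le6\sigma(t)\quad\text{whenever }I_{ij}(t)=1.\tag{10}$$

*Step 2: a potential.* Let $d_{ij}$ be the vector computed at visit $(i,j)$, and let $s(t)$ be the value of $s$ after all visits up to time $t$. Put $p(t)=s(t-)/\sigma(t)$, $g(t)=\nabla\phi(p(t))$, and
$$V(t)=\sigma(t)\,\phi\Big(\frac{s(t)}{\sigma(t)}\Big)+\sum_{t_{ij}\le t}\omega_{ij}\psi_i(d_{ij}).$$
Then $V(-\infty)=0$, and $V(+\infty)\ge\Delta(x)$ by convexity of the $\psi_i$. Between visits, $V'=\sigma'\cdot(\phi(p)-\langle g,p\rangle)$.

At a visit, apply (2), compare the minimizer $d$ with $u^{(i)}$, and use (10). The jump of $V$ is at most
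$$\omega\Big[\langle g^{(i)},d\rangle+\psi_i(d)+\tfrac\omega{2\sigma}\|d\|^2\Big]\le\omega\langle g^{(i)},u^{(i)}\rangle+3\|u^{(i)}\|^2.$$
Each block is visited twice, so
$$V(t)\le6r^2+\int_{-\infty}^t\sigma'\,\big(\phi(p)-\langle g,p\rangle\big)+\sum_{t_{ij}\le t}\omega_{ij}\langle g^{(i)}(t_{ij}),u^{(i)}\rangle.\tag{11}$$
If $r=0$, the integrand is at most $\sigma'\phi(0)=0$ and the lemma follows. So assume $r>0$.

Let $b=210\,r\sqrt q$ and $t^*=\inf\{t:V(t)>b^2/2\}$. It suffices to show that $\mathbf P(t^*<\infty)\le2e^{-q}$. For $t\le t^*$ we have $\sigma(t)\phi(p(t))\le V(t-)\le b^2/2$. By (3) and (10), for such $t$,
$$\|g^{(i)}(t)\|\le b/\sqrt{\sigma(t)},\qquad\omega_{ij}I_{ij}(t)\|g^{(i)}(t)\|\le3b.\tag{12}$$

*Step 3: a decomposition.* Call block $i$ *heavy* if $\|u^{(i)}\|>r/\sqrt q$, and *light* otherwise. Then $\sum_{\rm heavy}\|u^{(i)}\|\le r\sqrt q$. Define
$$\bar u(t)=u+\sum_{i\text{ light}}\Big(\frac{\lambda_i(t)}{\sigma'(t)}-1\Big)U_iu^{(i)}.$$
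Add and subtract $\int\sigma'\langle g,\bar u\rangle$ in (11). This gives
$$V(t^*)\le6r^2+H+M+\int_{-\infty}^{t^*}\sigma'\,\big(\phi(p)+\langle g,\bar u-p\rangle\big),\tag{13}$$
where, with $X_{ij}(t)=\omega_{ij}I_{ij}(t)\langle g^{(i)}(t),u^{(i)}\rangle\mathbf 1\{t\le t^*\}$,
$$H=\sum_{i\text{ heavy}}\Big[\sum_jX_{ij}(t_{ij})-\int_{-\infty}^{t^*}\sigma'\langle g^{(i)},u^{(i)}\rangle\Big],\qquad M=\sum_{i\text{ light}}\sum_j\Big[X_{ij}(t_{ij})-\int_{\mathbf R}X_{ij}\Big].$$
By (12) and $\int\sigma'/\sqrt\sigma=2$, we have $H\le8br\sqrt q$.

For the two remaining terms put $\theta=\sqrt q/(12br)$ and, for light $i$, $c_i=3b\theta\|u^{(i)}\|$. Then $c_i\le\frac14$ and $\sum c_i^2\le q/16$.

*Step 4: the martingale.* The processes $X_{ij}$ are predictable, and $|\theta X_{ij}|\le c_iI_{ij}$ for light $i$. Hence $\int(\theta X_{ij})^2\le c_i^2Y_{ij}$. By (P1) and the inequality $e^z-1\le z+z^2$ for $|z|\le1$,
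$$\mathbf E\exp\big(\theta M-\textstyle\sum c_i^2Y_i\big)\le1.$$
The Cauchy–Schwarz inequality now gives
$$\mathbf Ee^{\theta M/2}\le\big(\mathbf Ee^{\sum c_i^2Y_i}\big)^{1/2}=\textstyle\prod(1-c_i^2)^{-1}\le e^{q/8}.$$
Therefore $\mathbf P(M>4q/\theta)\le e^{-q}$.

*Step 5: the last integral.* Let $\phi_t$ be the supremum of those tangent planes of $\phi$ whose slopes have all blocks of norm at most $b/\sqrt{\sigma(t)}$. The tangent plane at $u$ qualifies, so $0\le\phi_t\le\phi$. Also, $\phi_t$ is $b/\sqrt{\sigma(t)}$-Lipschitz in each block. By (12), the integral in (13) is at most
$$B=\int_{\mathbf R}\sigma'(t)\,\phi_t(\bar u(t))\,dt.$$
Note that $B$ depends only on the independent triples $(\tau_i,Y_{i1},Y_{i2})$ of the light blocks.

By (8), the blocks of $\bar u(t)-u$ are independent with mean zero. Applying (2) to one block at a time gives $\mathbf E\phi(\bar u(t))\le\frac12\mathbf E\|\bar u(t)-u\|^2$. So $\mathbf EB\le144r^2$ by (9).

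Replace the triple of block $i$ by another one, marked with a tilde. By (10), this changes $B$ by at most
$$b\|u^{(i)}\|\int\frac{\lambda_i+\tilde\lambda_i}{\sqrt\sigma}\le3b\|u^{(i)}\|(Y_i+\tilde Y_i).$$
Reveal the triples one at a time, and let $\Gamma_i$ be the differences of the resulting Doob martingale of $B$. Then $|\theta\Gamma_i|\le c_i(Y_i+2)$. Since $e^z\le1+z+\frac12z^2e^{|z|}$, the conditional mean of $e^{\theta\Gamma_i}$ is at most
$$1+\tfrac12c_i^2\,\mathbf E\big[(Y_i+2)^2e^{(Y_i+2)/4}\big]=1+\tfrac12c_i^2\cdot e^{1/2}\cdot\tfrac{16}9\cdot\tfrac{76}3\le1+40c_i^2.$$
Thus $\mathbf Ee^{\theta(B-\mathbf EB)}\le e^{5q/2}$, and $\mathbf P(B>144r^2+4q/\theta)\le e^{-q}$.

*Step 6: conclusion.* Outside an event of probability at most $2e^{-q}$, inequality (13) gives
$$V(t^*)\le150r^2+104\,br\sqrt q\le21990\,qr^2<b^2/2.$$
If $t^*$ were finite, right continuity would give $V(t^*)\ge b^2/2$. Hence $t^*=\infty$. ∎

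### 3.2 From Residual to Duality Gap

A small residual does not suffice for (4), because $G(x)$ can exceed $\Delta(x)$ by a factor of order $n/m$. Stage B makes every later step short, which allows concentration. Stage C then makes the gap small at its last iterate.

The relaxed step in Stage C is familiar from the analysis of dual coordinate ascent [18]. In the proof we adapt to the dual problem the moving comparison point of Zamani and Glineur [21], which Liu and Zhou [11] extended to stochastic mirror descent.

**Lemma 3.** *Let $30\le m<n$, and start Stage B from a point with residual $\delta$. The output $x$ of Stage C satisfies $\Delta(x)\le\delta$ and*
$$\mathbf P(G(x)>6\delta)\le e^{-m/810}.$$

*Proof.* This time translate so that $u=0$.

*Step 1: short steps.* Let $g=\nabla\phi(x)$ and $T=T(x)$. By strong convexity, for every $w$,
$$\langle g^{(i)},T^{(i)}-w\rangle+\psi_i(T^{(i)})-\psi_i(w)\le-\tfrac m2\|T^{(i)}-w\|^2.\tag{14}$$
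Take $w=x^{(i)}$ and $d=T-x$. Summing over $i$ gives $G(x)\ge\frac m2\|d\|^2$. By (2) and convexity of $\psi_i$, for $\alpha\in[0,1]$ we also get
$$\Delta(x+\alpha U_id^{(i)})-\Delta(x)\le\tfrac\alpha2(\alpha-m)\|d^{(i)}\|^2\le0.$$
So $\Delta\le\delta$ throughout Stages B and C. If $\delta=0$, every iterate equals $u$ and $G=0$. Assume from now on that $\delta>0$.

Now take $w=0$ in (14). By (7) and (3), $\|T^{(i)}\|\le\|g^{(i)}\|/m\le\sqrt{2\delta}/m$. After Stage B, every block of $x$ has norm at most $\sqrt{2\delta}/m$, and Stage C preserves this. Hence, throughout Stage C,
$$\|d^{(i)}\|^2\le8\delta/m^2\quad\text{for all }i.\tag{15}$$

*Step 2: the dual problem.* With stars denoting convex conjugates, define
$$D(z)=\phi^*(z)+\psi^*(-z),\qquad\beta(x,z)=\phi(x)+\phi^*(z)-\langle z,x\rangle.$$
Both are nonnegative and convex in $z$. Moreover $D(0)=0$, $\beta(x,0)=\phi(x)$ and $\beta(x,g)=0$. Fenchel's identity gives $G(x)=\Delta(x)+D(g)$. Since $x\in\partial\phi^*(g)$ and $T\in\partial\psi^*(-g)$,
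$$\langle g-z,d\rangle\le D(z)-D(g).\tag{16}$$
Applying (3) to $\beta(\cdot,z)$ gives
$$\|(g-z)^{(i)}\|^2\le2\beta(x,z).\tag{17}$$

*Step 3: a potential.* Denote the iterates of Stage C by $p_n,p_{n-1},\dots,p_1$, so that step $k$ leads from $p_k$ to $p_{k-1}$. Put $g_k=\nabla\phi(p_k)$, $d_k=T(p_k)-p_k$, and
$$\alpha_k=\frac kn,\qquad\kappa_k=\frac2{k+1},\qquad v_k=\frac{2n^2}{k(k+1)}.$$
For $k\ge2$ these satisfy
$$v_{k-1}(1-\kappa_k)=v_k,\qquad v_k\alpha_k=n\kappa_k,\qquad v_k\alpha_k^2\le2,\qquad v_{k-1}\alpha_k^2\le4.$$
Starting from $\bar g_n=0$ and $\bar D_n=0$, define
$$\bar g_{k-1}=(1-\kappa_k)\bar g_k+\kappa_kg_k,\qquad\bar D_{k-1}=(1-\kappa_k)\bar D_k+\kappa_kD(g_k).$$
By convexity, $D(\bar g_k)\le\bar D_k$. The potential is
$$Q_k=v_k\beta(p_k,\bar g_k)+\bar D_k,\qquad\text{with }Q_n=v_n\phi(p_n)\le2\delta.$$

Let $i$ be the block chosen at step $k$, and let $\mathbf E_k$ denote expectation over this choice. We have $\beta(p_k,\bar g_{k-1})\le(1-\kappa_k)\beta(p_k,\bar g_k)$ and $g_k-\bar g_{k-1}=(1-\kappa_k)(g_k-\bar g_k)$. Applying (2) to $\beta(\cdot,\bar g_{k-1})$ therefore gives
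$$Q_{k-1}\le Q_k+\kappa_k(D(g_k)-\bar D_k)+X_k,$$
where
$$X_k=v_k\alpha_k\langle(g_k-\bar g_k)^{(i)},d_k^{(i)}\rangle+2\|d_k^{(i)}\|^2.$$
Put $\nu_k=\|d_k\|^2/n$. By (16), $\mathbf E_kX_k\le\kappa_k(\bar D_k-D(g_k))+2\nu_k$. Consequently
$$Q_{k-1}\le Q_k+(X_k-\mathbf E_kX_k)+2\nu_k.\tag{18}$$

*Step 4: concentration.* Call step $k\ge2$ *active* if $Q_n,\dots,Q_k\le4\delta$. This is decided before the step is taken. The active steps are $n,n-1,\dots,l$ for some random $l\ge2$.

We have $D(g_k)=\frac{k+1}2\bar D_{k-1}-\frac{k-1}2\bar D_k$, and $0\le\bar D_k\le4\delta$ for $k\ge l$. Hence
$$\sum_{k=l+1}^nD(g_k)=\tfrac{l+2}2\bar D_l+\tfrac32\sum_{k=l+1}^{n-1}\bar D_k\le6n\delta.$$
For $k>l$ use $\nu_k\le2G(p_k)/(mn)\le2(\delta+D(g_k))/(mn)$, and for $k=l$ use (15). This gives
$$\sum_{k\text{ active}}\nu_k\le\frac{14\delta}m+\frac{8\delta}{m^2}\le\frac{15\delta}m.\tag{19}$$
At an active step, (17) and (15) give
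$$|X_k|\le2\sqrt{Q_k}\,\|d_k^{(i)}\|+2\|d_k^{(i)}\|^2\le5\sqrt\delta\,\|d_k^{(i)}\|\le15\delta/m.$$
So $M=\sum_{k\text{ active}}(X_k-\mathbf E_kX_k)$ has differences bounded by $30\delta/m$. By (19), their conditional variances sum to at most $375\delta^2/m$. By (P2), $\mathbf P(M\ge\delta)\le e^{-m/810}$.

Suppose that $M<\delta$. Then (18) and (19) give $Q_{l-1}\le2\delta+\delta+30\delta/m\le4\delta$. This forces $l=2$, so $Q_1\le4\delta$. Finally, by (15)–(17) and $v_1=n^2$,
$$D(g_1)\le\bar D_1+n\sqrt{2\beta(p_1,\bar g_1)}\,\max_i\|d_1^{(i)}\|\le Q_1+\frac{4\delta}{m^2}\le5\delta.$$
Thus $G(p_1)\le6\delta$. ∎

### 3.3 Probability of Passing the Test

**Theorem 4.** *Let $c=32\cdot22050$. For every $y$ and every $m\ge1$, the output of $\mathrm{TRIAL}(y,m)$ violates (4) with probability at most $3e^{-m/c}$. If $m\ge n$, it always satisfies (4).*

*Proof.* First let $m\ge n$, $x=T(y)$ and $w=T(x)$. Strong convexity gives
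$$\langle\nabla f(y),x-w\rangle+h(x)-h(w)\le-\tfrac m2\|x-w\|^2.$$
Since $\nabla f$ is $n$-Lipschitz,
$$G(x)\le\langle\nabla f(x)-\nabla f(y),x-w\rangle-\tfrac m2\|x-w\|^2\le\tfrac{n^2}{2m}\|x-y\|^2\le\tfrac m2\|x-y\|^2.$$

Now let $m<n$ and $q=m/c$. If $q<1$, the claimed bound exceeds one. Otherwise apply Lemma 2 and then Lemma 3. With probability at least $1-3e^{-q}$,
$$\Delta(x)\le mr^2/32\qquad\text{and}\qquad G(x)\le6mr^2/32.$$
By (7), the first inequality gives $\|x-u\|\le r/4$. Hence $\frac m2\|x-y\|^2\ge9mr^2/32\ge G(x)$. ∎

## 4 Coordinate Descent for Composite Functions

### 4.1 Convex Objective

The following estimate holds along every run. It is the standard estimate for the scheme of [13], which we prove here for the test (4).

**Lemma 5.** *The iterates of CCDC satisfy $A_K(F(x_K)-F^*)\le R^2/2$ and $\sqrt{A_K}\ge\Sigma_K/2$.*

*Proof.* Consider a successful iteration $k$, and write $m=m_k$ and $w=T(x)$. Use convexity of $f$, strong convexity of $h$, and then (4). For every $v$,
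$$\begin{aligned}F(v)+\tfrac m2\|v-y\|^2&\ge f(x)+\langle\nabla f(x),v-x\rangle+h(v)\\&\ge f(x)+h(x)-G(x)+\tfrac m2\|v-w\|^2\\&\ge F(x)+\tfrac m2\|v-w\|^2.\end{aligned}$$
Take $v=(A_kx_k+ax^*)/A_{k+1}$, where $x^*\in X^*$ is nearest to $x_0$. Then
$$v-y=\tfrac a{A_{k+1}}(x^*-z_k),\qquad v-w=\tfrac a{A_{k+1}}(x^*-z_{k+1}).$$
Multiply by $A_{k+1}=ma^2$ and use convexity of $F$:
$$A_{k+1}(F(x_{k+1})-F^*)+\tfrac12\|z_{k+1}-x^*\|^2\le A_k(F(x_k)-F^*)+\tfrac12\|z_k-x^*\|^2.$$
Also, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a/(2\sqrt{A_{k+1}})=1/(2\sqrt m)$. A failure changes none of these quantities, so both claims follow by summation. ∎

We can now state the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\epsilon>0$, $\rho\in(0,1)$, $S=\max\{1,R/\sqrt\epsilon\}$ and*
$$K\ge C\min\Big\{S+S^{2/3}\log^{1/3}\tfrac1\rho,\ \sqrt n\,S\Big\}.$$
*Then $\mathrm{CCDC}(x_0)$ computes $x_K$ in at most $12nK$ block operations, and*
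$$\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho.$$
*If $K\ge C\sqrt nS$, the probability is one.*

*Proof.* Theorem 4 verifies the hypothesis of Theorem 1. On the event $\Sigma_K>2S$, Lemma 5 gives $F(x_K)-F^*\le2R^2/\Sigma_K^2\le\epsilon$. ∎

If $R$ is known, one can stop as soon as $A_k\ge R^2/(2\epsilon)$. The answer is then always correct, and only the running time is random.

### 4.2 Strongly Convex Objective

Suppose that, for some $\mu\in(0,1]$ and all $x$,
$$F(x)-F^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2.\tag{20}$$
This holds if $F$ is $\mu$-strongly convex. We use the usual restart: whenever $A_k\ge2/\mu$, reset $A_k=0$ and $z_k=x_k$, keeping $m_k$.

**Theorem 7.** *Assume (20). Let $0<\epsilon<\xi_0$, $J=\lceil\log_2(\xi_0/\epsilon)\rceil$ and $S=2J/\sqrt\mu$. After $K\ge C\,\mathcal K(S,\rho)$ iterations, the latest restart point has residual at most $\epsilon$ with probability at least $1-\rho$. In particular,*
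$$O\Big(\frac{n}{\sqrt\mu}\Big\lceil\log_2\frac{\xi_0}\epsilon\Big\rceil+n\log\frac1\rho\Big)$$
*block operations suffice.*

*Proof.* By Lemma 5 and (20), each completed cycle at least halves the residual. By the second claim of Lemma 5, each cycle, completed or not, adds at most $2\sqrt{2/\mu}+1\le4/\sqrt\mu$ to $\Sigma_K$. So $\Sigma_K>2S$ implies that at least $J$ cycles have been completed. Now apply Theorems 4 and 1. The last claim follows from $S^{2/3}\ell^{1/3}\le S+\ell$. ∎

## 5 Lower Bounds

Throughout this section $n\ge2$, $S=R/\sqrt\epsilon\ge8$, $0<\rho\le\frac14$ and $x_0=0$.

Our instances are built from Nesterov's chain [14]. We follow Woodworth and Srebro [20], who treated finite sums, in assigning links to random components and hiding them behind flat regions. Here each link is given to $m$ blocks, and $m$ is matched to $\rho$.

**A search game.** Let $n'=\lfloor n/2\rfloor$, and let $m$ be an integer with $1\le m\le\lceil n'/2\rceil$. Put
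$$J=\lfloor\sqrt mS/4\rfloor-1\ \ge\ \sqrt mS/12.$$
Draw independent uniform $m$-element sets $\Omega_1,\dots,\Omega_{J+1}$. Odd-indexed sets are drawn from $\{1,\dots,n'\}$, and even-indexed sets from $\{n'+1,\dots,2n'\}$.

A player starts at level 0 and names one block per move. If the level is $j<J$ and the named block lies in $\Omega_{j+1}$, the level becomes $j+1$ and $\Omega_{j+1}$ is disclosed. Otherwise the player learns only that the move missed.

**Lemma 8.** *There is a choice of $m$ for which every randomized player, with probability at least $2\rho$, needs at least $n\mathcal K(S,\rho)/720$ moves to reach level $J$.*

*Proof.* We may assume that the player eventually passes every level. Let $k=\lfloor n'/4\rfloor$, and call a level *slow* if the first $k$ moves at that level all miss. Given the earlier history and the player's random choices, a level is slow with probability at least
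$$\prod_{l=0}^{m-1}\Big(1-\frac k{n'-l}\Big)\ge2^{-m}.$$
A slow level takes at least $k+1\ge n/12$ moves.

If $\ell\le S$, take $m=1$. With probability at least $\frac12\ge2\rho$, at least $J/2$ levels are slow. They take at least $nS/288\ge n\mathcal K/576$ moves.

If $\ell>S$, take $m=\min\{\lfloor(\ell/S)^{2/3}\rfloor,\lceil n'/2\rceil\}$. Then $mJ\le\ell/4$, so all $J$ levels are slow with probability at least $\rho^{1/4}\ge2\rho$. Since $m\ge\frac16\min\{(\ell/S)^{2/3},n\}$, they take at least $n\sqrt mS/144\ge n\mathcal K/720$ moves. ∎

### 5.1 Composite case

**Theorem 9.** *Let the blocks have a suitable, sufficiently large dimension, depending on $n$, $S$ and $\rho$. Consider any randomized method which accesses (1) through fewer than $n\mathcal K(S,\rho)/720$ block operations. There is an instance with $L_i=1$ and $\operatorname{dist}(x_0,X^*)\le R$ on which its output $x$ satisfies $\mathbf P(F(x)-F^*>\epsilon)>\rho$.*

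*Proof.* Take $m$, $J$ and the sets $\Omega_j$ from Lemma 8. Let every block be the orthogonal sum of $J+1$ copies of $\mathbf R^d$. Draw independent uniform unit vectors $v_0,\dots,v_J$, one in each copy. Put
$$a_j=\frac{v_{j-1}-v_j}{\sqrt2}\quad(1\le j\le J),\qquad a_{J+1}=v_J.$$
For fixed $i$, the indices $j$ with $i\in\Omega_j$ have the same parity, so the corresponding $a_j$ are orthonormal. Set
$$b^2=\frac{mR^2}{3(J+1)},\qquad\theta=\frac m{50n(J+1)^2},\qquad\eta=\frac\theta{2\sqrt{J+1}},\qquad\zeta_j(t)=\big(\langle a_j,t\rangle-\eta\|t\|\big)_+.$$
The instance is
$$f(x)=\frac12\Big\|\sum_ix^{(i)}-bv_0\Big\|^2,\qquad\Psi_i(t)=\frac n2\Big[(1+2\theta)\|t\|^2-\sum_{j:\,i\in\Omega_j}\zeta_j(t)^2\Big].$$
Clearly $L_i=1$. Until Step 3, sums over $j$ run over the indices with $i\in\Omega_j$.

*Step 1: convexity.* Let $w=t/\|t\|$, with $w=0$ if $t=0$. Since $\|t+s\|\ge\|t\|+\langle w,s\rangle$,
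$$\zeta_j(t+s)^2\le\big(\zeta_j(t)+\langle a_j-\eta w,s\rangle\big)^2.$$
Moreover,
$$\textstyle\sum_j\langle a_j-\eta w,s\rangle^2\le(1+\theta/2)^2\|s\|^2\le(1+2\theta)\|s\|^2.$$
Hence $\Psi_i(t+s)\ge\Psi_i(t)+\langle\nabla\Psi_i(t),s\rangle$, where
$$\nabla\Psi_i(t)=n\Big[(1+2\theta)t-\sum_j\zeta_j(t)(a_j-\eta w)\Big].\tag{21}$$
So $\Psi_i$ is convex. The same argument applies if some of its terms $\zeta_j^2$ are omitted.

*Step 2: the minimizers.* Let $\bar x^{(i)}=\frac bm\sum_jc_ja_j$, where $c_j=\sqrt2$ for $j\le J$ and $c_{J+1}=1$. Then $f(\bar x)=0$ and $\|\bar x\|^2\le\frac23R^2$.

For $t=\bar x^{(i)}$, the triangle inequality gives $(\sum_j\zeta_j(t)^2)^{1/2}\ge(1-\theta/2)\|t\|$. Thus $\Psi_i(t)\le\frac32n\theta\|t\|^2$, and $F^*\le n\theta R^2$. On the other hand, Bessel's inequality gives $F(x)\ge n\theta\|x\|^2$ for all $x$. So minimizers exist and have norm at most $R$.

*Step 3: points which miss $v_J$.* Suppose that $|\langle v_J,x^{(i)}\rangle|\le\eta\|x^{(i)}\|$ for all $i$, so that $\zeta_{J+1}(x^{(i)})=0$. The unit vector $\bar v=(v_0+\dots+v_J)/\sqrt{J+1}$ is orthogonal to $a_1,\dots,a_J$. Hence $\Psi_i(x^{(i)})\ge\frac n2\langle\bar v,x^{(i)}\rangle^2$. With $\chi=\sum_i\langle\bar v,x^{(i)}\rangle$,
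$$F(x)\ge\tfrac12\Big(\chi-\tfrac b{\sqrt{J+1}}\Big)^2+\tfrac12\chi^2\ge\frac{b^2}{4(J+1)}.$$
Therefore
$$F(x)-F^*\ge\Big(\frac1{12}-\frac1{50}\Big)\frac{mR^2}{(J+1)^2}>\frac{mR^2}{16(J+1)^2}\ge\epsilon.\tag{22}$$

*Step 4: a simulated run.* Give the method $f$ for free. Treat each operation on $\Psi_i$ as a move naming $i$. After updating the level, answer using $\Psi_i$ with every term of index above the level omitted. These answers use only disclosed sets, so the simulation is a randomized player of the game. By Lemma 8 it ends below level $J$ with probability at least $2\rho$.

Let $\mathcal G$ be the event that every point $p$ submitted to some $\Psi_i$ at level $j$, and every block $p$ of an output returned at level $j$, satisfies
$$|\langle v_l,p\rangle|\le\tfrac\eta4\|p\|\quad\text{for all }j<l\le J.$$
Until it reaches level $l$, the simulated run does not depend on $v_l$. By Chebyshev's inequality, each of these conditions fails with probability at most $16/(\eta^2d)$. Their number is bounded independently of $d$. So $\mathbf P(\mathcal G)>1-\rho$ for large $d$.

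*Step 5: the simulation is exact.* Suppose that $\mathcal G$ holds and that the run ends below level $J$. Consider an operation on $\Psi_i$ at a point $p$, submitted at level $j$. If $i\in\Omega_{j+1}$, the level rises and term $j+1$ is kept. So every omitted term has index $l\ge j+2$, and hence $|\langle a_l,p\rangle|\le\frac\eta2\|p\|$. In particular, a returned value $\Psi_i(p)$ is correct.

Let $t$ be a returned proximal point, with parameter $\gamma$. By (21), its optimality condition has the form
$$p=\kappa t-\gamma n\sum_{k\text{ kept}}\zeta_k(t)a_k,\qquad\kappa\ge\gamma n.$$
Thus $\|p\|\le2\kappa\|t\|$, and $\langle a_l,p\rangle=\kappa\langle a_l,t\rangle$ for every omitted $l$. It follows that $|\langle a_l,t\rangle|\le\eta\|t\|$, so $\zeta_l(t)=0$. By (21), $t$ satisfies the optimality condition for the full $\Psi_i$ as well.

With probability greater than $\rho$, then, the true run coincides with the simulated one and its output satisfies (22). Averaging over the random instance gives a fixed instance with the same property. ∎

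### 5.2 Smooth case ($\Psi=0$)

Theorem 9 hides its information in $\Psi$. For a standard class of methods, the same bound holds when $\Psi=0$. Following [2], call a method *zero-respecting* if its query points and output are supported on coordinates where some earlier partial gradient was nonzero. The choice of blocks may be adaptive and random. CCDC and the methods of [5, 10, 17] are of this kind.

**Theorem 10.** *For zero-respecting methods, the conclusion of Theorem 9 holds with $\Psi=0$ and a convex quadratic $f$.*

*Proof.* Take $m$, $J$ and $\Omega_j$ from Lemma 8, and let each block be $\mathbf R^J$. Define
$$X_0=R\sqrt{m/J},\qquad X_j=\sum_{i\in\Omega_j}x^{(i)}_j,\qquad f(x)=\frac14\sum_{j=1}^J(X_{j-1}-X_j)^2.$$
Consecutive sets are disjoint, so each diagonal block of the Hessian is a diagonal matrix with entries at most 1. Setting $x_j^{(i)}=X_0/m$ for $i\in\Omega_j$, and all other entries to zero, gives a minimizer of norm $R$ and value 0.

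Treat an evaluation of $\nabla_if$ as a move naming $i$. By induction, a point chosen at level $j$ has $x_l^{(i)}=0$ for all $i$ and all $l>j$, and each answer is determined by the sets disclosed after the move. So the method is a player of the game. With probability at least $2\rho$ its output has $X_J=0$. In that case the Cauchy–Schwarz inequality gives $f(x)\ge X_0^2/(4J)=mR^2/(4J^2)>\epsilon$. ∎

## 6 Comparison of CD Methods with High-Probability Guarantees

Table 2 gives the order of the work needed for $\mathbf P(F(x)-F^*\le\epsilon)\ge1-\rho$ in the convex composite case. Here $S=R/\sqrt\epsilon\ge8$, $\rho\le\frac14$, and $\mathcal R$ is the level-set radius of [17], which may be infinite.

| Method | Block operations | Needs values of $f$ |
|---|---|---|
| Uniform CD, one run [12, 17] | $n\ell\max\{\mathcal R^2,\xi_0\}/\epsilon$ | no |
| Uniform CD, best of several runs [12, 19] | $n\ell(R^2+\xi_0)/\epsilon$ | yes |
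| Accelerated CD, one run [5, 10] | $n\sqrt{(R^2+\xi_0)/(\epsilon\rho)}$ | no |
| Accelerated CD, best of several runs | $n\ell\sqrt{(R^2+\xi_0)/\epsilon}$ | yes |
| Accelerated full gradient [4, 16] | $n^{3/2}S$ | no |
| **CCDC, and the lower bound** | $n\min\{S+S^{2/3}\ell^{1/3},\sqrt nS\}$ | no |

*Table 2. Known and new bounds.*

* **Moderate confidence.** For $\ell\le S$ the complexity is $\Theta(nS)$. When $\rho=e^{-\sqrt n}$ and $S\ge\sqrt n$, this is smaller than every earlier bound in the table by a factor of order at least $\sqrt n$.
* **High confidence.** For $S\le\ell\le n^{3/2}S$ the complexity is $\Theta(nS^{2/3}\ell^{1/3})$. For larger $\ell$, randomization gains only a constant factor.
* **Strong convexity.** Markov's inequality applied to [10] gives $O(\frac n{\sqrt\mu}\log\frac{\xi_0}{\epsilon\rho})$. Theorem 7 removes the factor $1/\sqrt\mu$ from the confidence term. We do not claim a matching lower bound in this case.
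* **Scope.** The lower bounds use blocks of large dimension, and for $\Psi=0$ they cover zero-respecting methods only. The constant $C$ is large and has not been optimized, although the algorithm does not use it. We make no claim about practical speed.
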